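\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\att}{\phi^{\mathrm{att}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}

\title{A Gauge Dichotomy for Gradient Attacks on ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when gradient attacks on ReLU networks admit a finite description. An attack is steepest descent of the score in the norm that measures perturbations, taken in the limit of small steps. In dimension at least three, attack paths change affine regime boundedly often on every network if and only if the norm is Euclidean. For any other norm, four ReLU units force infinitely many changes, from an open set of inputs, before the decision boundary is reached. For every $\ell_p$ norm with $1<p\le\infty$ and $p\ne2$, and so for the standard sign attack, descent on a fixed network performs arbitrary computations within a bounded budget. Attack success is then undecidable, distinct data points can all have distinct attack histories, and the measured robustness curve can grow with any exponent $\gamma\ge2$. In contrast, for subanalytic data and a semialgebraic norm, the exact robustness curves of all ReLU networks share one finite catalog of growth laws.
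\end{abstract}

\noindent\textbf{Keywords:} adversarial robustness, steepest descent, ReLU networks, sliding modes, characterization of Euclidean space, undecidability

\section{Introduction}

Robustness is defined by the perturbations that exist, but it is usually measured by the perturbations that an attack finds. The standard attack takes many small steepest-descent steps in the norm that defines the budget \cite{madry}. Its direction is the normalized gradient for $\ell_2$ and the sign of the gradient for $\ell_\infty$. The two are commonly treated as versions of one method.

Huang \cite{huang} develops a geometric theory of the difference between possible and realized escape from a decision region. It describes possible escape by the exponents with which vulnerable mass grows with the budget. It describes realized escape by branches, which are sets of inputs whose attack paths cross the same cells. Its laws assume regularity, including a finite spectrum of exponents and a countable family of branches. Huang calls the persistence of such a catalog \emph{mesoscopic closure}, and suggests that large model capacity may destroy it.

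For ReLU networks one would expect the catalog of each network to be finite, since the score has finitely many affine pieces and the attack descends. We show that this depends on the perturbation norm, or gauge. A Euclidean gauge gives finitely many branches for every network, and a set of growth exponents that does not depend on the network. For any other gauge, histories are already infinite on a network with four units.

\emph{Contributions and scope.}
Theorem~\ref{thm:rigid} characterizes Euclidean norms, in each dimension $n\ge3$, as the only norms whose attack histories are always finite. Theorem~\ref{thm:universal} shows how far finiteness fails for $\ell_p$ with $1<p\le\infty$, $p\ne2$, in each dimension $n\ge42$. In particular, attack success is decidable for $p=2$, and undecidable on a single rational network for $p=\infty$ or $p=2.001$. Theorem~\ref{thm:catalog} gives the finite catalog of growth laws. The negative results concern constructed networks, and we make no claim about typical trained ones.

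\emph{Organization.}
Section~\ref{sec:prelim} sets up attack paths and lists the cited results. Section~\ref{sec:closure} proves the finiteness statements. Section~\ref{sec:rigid} treats general norms, and Section~\ref{sec:universal} treats $\ell_p$ norms. Section~\ref{sec:consequences} discusses robustness evaluation and earlier work, and Section~\ref{sec:conclusion} lists what remains open.

\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Scores, Cells, and Gauges}

Write $\alpha_\pm=\max\{\pm\alpha,0\}$, and $|\cdot|$ for the standard Euclidean norm. The gauge is a norm $\|\cdot\|$ on $\R^n$ with dual norm $\|\cdot\|_*$. It is \emph{Euclidean} if it comes from an inner product. For a covector $g\ne0$ put
\[
J(g)=\{v:\ \|v\|\le1,\ g(v)=\|g\|_*\},\qquad\text{and put } J(0)=\{0\}.
\]
For $g\neq0$, this set is a single point exactly when $\|\cdot\|_*$ is differentiable at $g$, hence for almost every $g$. In that case $J(g')$ converges to this point as $g'\to g$.

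A \emph{ReLU function} is a continuous function that is affine on each of finitely many polyhedra covering the space. These are exactly the functions computed by ReLU networks \cite{arora}. We allow affine skip connections, and call a network rational if its weights are rational.

A \emph{cell structure} for a ReLU score $f$ is a finite partition of $\R^n$ into relatively open convex polyhedra on which $f$ is affine, such that the closure of each cell is a union of cells. The faces of a suitable hyperplane arrangement provide one. For an $n$-dimensional cell $C$ let $g_C=-Df|_C$, and define
\[
F(x)=\conv\bigcup\{J(g_C):\ x\in\overline C\}.
\]
The map $F$ does not depend on the cell structure and is constant on each cell.

\subsection{Attack Paths, Energies, and Histories}

The attack with step size $h$ is the iteration $x_{k+1}=x_k+hv_k$ with $v_k\in F(x_k)$. For $\ell_\infty$, away from kinks and ties, it reads $x_{k+1}=x_k-h\sgn\nabla f(x_k)$.

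\begin{definition}[Attack path]
An attack path is a locally absolutely continuous curve $\xi$ with $\dot\xi(t)\in F(\xi(t))$ for almost every $t$.
\end{definition}

This is the usual notion of solution for a discontinuous flow \cite{filippov}. The interpolated iterates are $1$-Lipschitz, and $F(x')\subset F(x)$ for $x'$ near $x$. Hence they have locally uniform subsequential limits as $h\downarrow0$, and every such limit is an attack path. In particular, an attack path starts from every point.

For $f(x)>0$, the exact and realized escape energies are
\[
\phi(x)=\inf\{\|z-x\|:\ f(z)=0\},\qquad \att(x)=\inf_\xi\|\xi(\tau_\xi)-x\|.
\]
The second infimum is over attack paths from $x$ that reach $\{f=0\}$, and $\tau_\xi$ is the first hitting time. Empty infima are $+\infty$, and both energies are zero where $f\le0$. These are Huang's escape energy for two choices of admissible paths.

\begin{definition}[History and closed gauge]
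Split the time interval of a path into maximal subintervals, possibly single points, on which its cell is constant. The ordered list of these cells is its history. A gauge is closed if, for each ReLU score and cell structure, the histories of attack paths have bounded length.
\end{definition}

A \emph{branch} is a set of inputs whose paths share a history. Huang compares cells at equal arc lengths, which separates even parallel paths that cross a hyperplane at different times. We keep only the order of the cells.

\subsection{Cited Results}

We use the following known facts.
\begin{enumerate}
\item[(F1)] The derivative of an absolutely continuous function vanishes almost everywhere on its zero set.
\item[(F2)] A real normed space of finite dimension at least three is Euclidean if every two-dimensional subspace is the range of a linear projection of norm one \cite{kakutani}.
\item[(F3)] Real closed fields admit effective quantifier elimination. For finitely many polynomials on $\R^n$ of degree at most $D$, cylindrical algebraic decomposition partitions $\R^n$ into finitely many sets on which their signs are constant. At each of the $n$ levels, such a set is delimited by at most two root functions of polynomials whose degrees are bounded in terms of $n$ and $D$ \cite{bpr}.
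\item[(F4)] In a subanalytic family of bounded sets of dimension at most $k$, the $k$-volume is a polynomial in subanalytic functions of the parameter and logarithms of positive such functions \cite{clr}. Here and below, subanalytic means globally subanalytic.
\item[(F5)] The structure $\R_{\mathrm{an},\exp}$ is o-minimal \cite{dmm}. In particular, its countable definable sets are finite.
\item[(F6)] There is a two-counter machine with halting states $0$ and $1$ such that no decidable set contains all inputs halting in state $1$ and none halting in state $0$ \cite{minsky,rogers}.
\end{enumerate}

\section{Closure of Escape Geometry}\label{sec:closure}

Finiteness has two sources. A Euclidean attack remains steepest when it slides inside a lower-dimensional cell, and this bounds its history. Distances to polyhedra are assembled from pieces of bounded complexity, and this limits the growth laws.

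\subsection{Euclidean Branch Structure}

The following proposition is the elementary half of the dichotomy.

\begin{proposition}[Euclidean closure]\label{prop:euclid}
Let the gauge be Euclidean, and let $f$ have a cell structure with $N$ cells. Every history has length at most $2^N-1$. The set $\mathcal R$ of pairs $(x,z)$ such that $f(x)>0$ and some attack path from $x$ first meets $\{f=0\}$ at $z$ is semilinear. For the standard norm and rational $f,x,\delta$, it is decidable whether $\att(x)\le\delta$.
\end{proposition}

\begin{proof}
Choose coordinates in which the norm is standard. For a cell $S$, let $g_S$ be the negative gradient of $f|_S$ within $S$. It is the orthogonal projection of $g_C$ onto the direction space of $S$ whenever $S\subset\overline C$. By (F1), $\dot\xi(t)$ is tangent to $S$ for almost every $t$ with $\xi(t)\in S$. At such times $\dot\xi$ is therefore a nonnegative multiple of $g_S$, and $-\frac{d}{dt}f(\xi)=|g_S|\,|\dot\xi|$.

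On any time interval, let $S$ minimize $|g_S|$ among the visited cells. If $\xi(a),\xi(b)\in S$, then
\[
|g_S|\int_a^b|\dot\xi|\le f(\xi(a))-f(\xi(b))\le|g_S|\,|\xi(b)-\xi(a)|.
\]
If $g_S\ne0$, the path is a straight segment on $[a,b]$. If $g_S=0$, it is constant there, because any motion lowers $f$. By convexity it stays in $S$. Thus $S$ occurs once in the history, and the parts before and after it visit fewer cells. Induction gives the bound $2^N-1$.

Call $S$ passable if $F$ contains, on $S$, a nonzero vector tangent to $S$. Then $(x,z)\in\mathcal R$ exactly when $f(x)>0=f(z)$ and $x$ is joined to $z$ by a polygon with fewer than $2^N$ edges, each of whose open edges lies in a passable cell $S$ and points along $g_S$. For each list of cells this is a system of linear equations and inequalities in the vertices. Hence $\mathcal R$ is semilinear. For rational data the construction is effective, and (F3) decides whether $\att(x)\le\delta$.
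\end{proof}

\subsection{A Growth Catalog Independent of Capacity}

Call a probability measure $\mu$ \emph{subanalytic} if it has a bounded subanalytic density with respect to $m$-dimensional Hausdorff measure on a compact $m$-dimensional subanalytic set $\mathcal M$. Analytic densities on compact analytic manifolds and uniform measures on polytopes are examples. For an energy $E$ write
\[
\Delta^E_\delta(t)=\mu\{\delta<E\le\delta+t\}.
\]

\begin{theorem}[Finite catalog law]\label{thm:catalog}
Fix a subanalytic $\mu$ and a semialgebraic gauge on $\R^n$. There is a finite set $\Gamma\subset\mathbb Q_{>0}\times\mathbb Z_{\ge0}$ with the following property. For every ReLU score and every $\delta\ge0$, either $\Delta^\phi_\delta(t)=0$ for small $t$, or
\[
\Delta^\phi_\delta(t)\sim c\,t^\gamma|\log t|^k\qquad(t\downarrow0)
\]
for some $c>0$ and $(\gamma,k)\in\Gamma$. If the gauge is Euclidean, the same holds for $\att$.
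\end{theorem}

\begin{proof}
On $\{f>0\}$, each energy in question has the form $E(x)=\inf\{\|z-x\|:(x,z)\in\mathcal R\}$ with $\mathcal R$ semilinear. For $\phi$ take $\mathcal R=\{f>0\}\times\{f=0\}$, and for $\att$ use Proposition~\ref{prop:euclid}. Intersecting $\mathcal R$ with a large cube does not change $\Delta^E_\delta(t)$ for $t<1$. The intersection is a finite union of relatively open simplices. We may therefore write $E=\min_iE_i$, where $E_i$ is the infimum over the $i$th simplex. All the $E_i$ belong to one semialgebraic family, parametrized by the vertices of a simplex in $\R^{2n}$.

By quantifier elimination, the conditions $E_i(x)>\delta$ and $E_i(x)<E_j(x)$ are decided by signs of polynomials in $x$ whose degrees are bounded in terms of the gauge. Apply (F3) to all these polynomials. The number of resulting sets depends on the network, but each is defined by a formula of bounded size. They therefore lie in one semialgebraic family that does not depend on the network. On each set, a single $E_i$ attains the minimum, and $E>\delta$ holds everywhere or nowhere. Consequently $\Delta^E_\delta(t)$ is a finite sum of terms
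\[
V(a,t)=\mu\{x\in C_a:\ E_a(x)\le\delta_a+t\},
\]
each tending to zero with $t$, where $(C_a,E_a,\delta_a)_a$ is a fixed semialgebraic family.

Apply (F4) to the subgraph of the density. It shows that $V$ is a polynomial in subanalytic functions of $(a,t)$ and their logarithms. A subanalytic function of one variable has a convergent Puiseux expansion at $0^+$. So, for fixed $a$, the function $V(a,\cdot)$ either vanishes near $0$ or is asymptotic to $c\,t^\gamma|\log t|^k$, with $\gamma\in\mathbb Q$ and $k\in\mathbb Z_{\ge0}$. If it tends to zero, then $\gamma>0$.

Let $\Gamma$ be the set of real pairs $(\gamma,k)$ with $\gamma>0$ for which such an asymptotic holds for some $a$. It is countable and definable in $\R_{\mathrm{an},\exp}$, hence finite by (F5). The terms of the sum are nonnegative, so their leading orders cannot cancel.
\end{proof}

Greater depth and width can multiply the budgets at which the exact robustness curve is singular. The possible orders of growth are fixed in advance by the data and the gauge.

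\section{Gauge Rigidity}\label{sec:rigid}

In a valley of the score, the attack alternates between the two walls and drifts along the floor. For a Euclidean gauge, the direction of this drift depends only on the score along the floor. For any other gauge, it can be changed by changing the steepness of a wall.

\subsection{Wall-Dependent Sliding}

\begin{lemma}[Two drifts on one floor]\label{lem:drift}
Let $n\ge3$ and let the gauge be non-Euclidean. There are covectors $g_0,y$ and $b\in(0,1)$ such that, with $g_1=g_0-by$ and $g_2=g_0-y$:
\begin{enumerate}
\item[(i)] $J(g_j)=\{v_j\}$, where $v_0,v_1,v_2$ are linearly independent;
\item[(ii)] $y(v_0)>0$, $y(v_1)<0$ and $y(v_2)<0$;
\item[(iii)] for $j=1,2$, the point $w_j$ of the segment $[v_0,v_j]$ with $y(w_j)=0$ satisfies $g_0(w_j)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In almost every two-dimensional space $\Pi$ of covectors, the nonzero $g$ for which $J(g)$ is a single point are dense. Let $W$ be the span of these points $J(g)$. By density,
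\[
\|g\|_*=\sup\{g(v):\ v\in W,\ \|v\|\le1\}\qquad(g\in\Pi).
\]
If $\dim W\le2$, this identity shows that the dual space is $\Pi\oplus W^\perp$ and that the projection onto $\Pi$ along $W^\perp$ has norm one. Suppose this happens for almost every $\Pi$. By compactness, every $\Pi$ is then the range of a norm-one projection. By (F2) the dual norm is Euclidean, and so is the gauge, a contradiction.

Hence there are coplanar $g_0,g_1,g_2$ satisfying (i). No two are proportional. Since $J(-g)=-J(g)$, we may change signs so that $g_1$ is a positive combination of $g_0$ and $g_2$. Normalize $\|g_0\|_*=\|g_2\|_*=1$ and put $y=g_0-g_2$. Uniqueness of the maximizers gives $y(v_0)>0>y(v_2)$.

As $g_1(v_1)>0$, the numbers $g_0(v_1)$ and $g_2(v_1)$ are not both zero. A slight rescaling of $g_2$ therefore ensures $y(v_1)\ne0$. Exchanging the indices $0$ and $2$ if needed gives (ii). Finally, rescale $g_1$ so that it lies on the segment $[g_0,g_2]$.

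For (iii), write $w_j=\lambda v_0+(1-\lambda)v_j$ with $0<\lambda<1$. Since $v_j\ne-v_0$,
\[
g_0(w_j)>(2\lambda-1)\|g_0\|_*,\qquad g_j(w_j)>(1-2\lambda)\|g_j\|_*.
\]
The left sides are equal because $y(w_j)=0$, and one of the right sides is nonnegative.
\end{proof}

\subsection{Infinite Histories in Finite Time}

The construction places two nearly parallel floors in a narrow cone and gives them different drifts. A path reaching the edge of either floor is carried to the other.

\begin{theorem}[Gauge rigidity law]\label{thm:rigid}
For $n\ge3$, a gauge on $\R^n$ is closed if and only if it is Euclidean. For every non-Euclidean gauge there are a score $f$ with four ReLU units and a nonempty open set $U\subset\{f>0\}$ such that every attack path from $U$ reaches $\{f=0\}$ in finite time. Before that time, its score decreases at a rate bounded away from zero, and its history is infinite.
\end{theorem}

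\begin{proof}
Proposition~\ref{prop:euclid} covers Euclidean gauges. Otherwise take the data of Lemma~\ref{lem:drift}, and put $r=-g_0$ and $c=1+b$. Choose a covector $z$ with
\[
z(v_0)=-\tfrac c2\,g_0(v_0),\qquad z(v_1)=-K,\qquad z(v_2)=K.
\]
Fix $K$ so large that
\begin{gather}
z(v_0)<0,\quad z(v_1)<0,\qquad (z-cr)(v_0)>0,\quad (z-cr)(v_2)>0,\label{eq:fold}\\
(z-Zr)(w_1)\le-1,\qquad (z-Zr)(w_2)\ge1\qquad\text{for all } Z\in[-1,3].\label{eq:drift}
\end{gather}
The covectors $r,y,z$ are independent. Indeed, on $w_1$ and $w_2$ the covector $y$ vanishes, $r$ is negative, and $z$ takes opposite signs. For small $\eta>0$ define
\[
f=r+\min\{A,B\},\qquad A=b\,y_++(1-b)(y-\eta r)_+,\qquad B=\eta z+(y-2\eta r)_+ .
\]
The minimum is the fourth ReLU unit. All asymptotic notation in this proof refers to $\eta\downarrow0$.

On $\{r>0\}$ put $Y=y/(\eta r)$ and $Z=z/r$. Then $A<B$ exactly when $Z>\kappa(Y)$, where
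\[
\kappa(Y)=bY_++(1-b)(Y-1)_+-(Y-2)_+ .
\]
This function is nondecreasing. It equals $0$ for $Y\le0$, $b$ at $Y=1$, and $c$ for $Y\ge2$. The covector $-Df$ is as follows:
\[
\begin{array}{l|lll}
Z>\kappa(Y)& g_0\ \text{ if } Y<0,& g_1\ \text{ if }0<Y<1,& g_2+O(\eta)\ \text{ if }Y>1;\\[2pt]
Z<\kappa(Y)& g_0+O(\eta)\ \text{ if }Y<2,& g_2+O(\eta)\ \text{ if }Y>2.&
\end{array}
\]
Every velocity associated with $g_j+O(\eta)$ is $v_j+o(1)$. Along a path,
\[
\eta r\,\dot Y=(y-\eta Yr)(\dot\xi),\qquad r\,\dot Z=(z-Zr)(\dot\xi).
\]
For $|Y|\le3$, velocities near $v_0$ therefore raise $Y$, and velocities near $v_1$ or $v_2$ lower it, at a speed of order $1/(\eta r)$. Consider any attack path starting with $r>0$, $Y=0$ and $\frac12<Z<3$.

\emph{Lower floor.} While $Z>0$, both sides push the path toward $Y=0$. It stays there and has velocity $w_1$. Thus $r$ decreases, and by \eqref{eq:drift} the ratio $dZ/d\log r$ lies between two positive constants. The path reaches $Z=0$ in time $O(r)$, and $r$ is multiplied by a factor in a fixed compact subset of $(0,1)$.

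\emph{Ascent.} Near $(Y,Z)=(0,0)$, all velocities are convex combinations of $v_0+o(1)$ and $v_1$. By \eqref{eq:fold}, $z$ strictly decreases, so the path enters $Z<0$ at once. There its velocity is $v_0+o(1)$, and $z$ keeps decreasing, until $Y=2$. This takes time $O(\eta r)$, so $Z$ and $\log r$ change by $O(\eta)$.

\emph{Upper floor.} While $Z<c$, both sides push the path toward $Y=2$. Its velocity is a convex combination of $v_0+o(1)$ and $v_2+o(1)$ annihilated by $y-2\eta r$, hence equals $w_2+o(1)$. By \eqref{eq:drift}, the path reaches $Z=c$ in time $O(r)$, while $r$ decreases by a bounded factor.

\emph{Return.} Near $(Y,Z)=(2,c)$, all velocities are convex combinations of $v_0+o(1)$ and $v_2+o(1)$. By \eqref{eq:fold}, the path enters $Z>c$ at once, and it stays there while $Y>1$. The coordinate $Y$ falls to $1$ and then to $0$ in total time $O(\eta r)$. Throughout, $Z=c+O(\eta)>b$, so $Z>\kappa(Y)$ also holds when $Y\le1$. The path is back on the lower floor with $\frac12<Z<3$.

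For small $\eta$, each cycle takes time $O(r)$ and multiplies $r$ by a factor in a fixed compact subset of $(0,1)$. Infinitely many cycles therefore occur in finite time. During them $f=r(1+O(\eta))$ is positive and tends to zero. Its rate of decrease is $g_0(w_j)+o(1)$ on the floors and $\|g_j\|_*+o(1)$ between them. The map $F$ changes value in every cycle, so the history is infinite for every cell structure.

Finally, let $U=\{r>0,\ -1<Y<0,\ 1<Z<2\}$. A path from $U$ has velocity $v_0$ until it reaches the lower floor, which takes time $O(\eta r)$.
\end{proof}

The conclusion holds for every attack path, so no tie-breaking rule avoids it. Rounding the descent direction to a finite symmetric net of the Euclidean sphere is steepest descent for a polytope gauge. Theorem~\ref{thm:rigid} thus also applies to such quantized attacks, however fine the net.

\section{Universal Realized Dynamics}\label{sec:universal}

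For an $\ell_p$ gauge, valleys in disjoint blocks of coordinates operate side by side. The wall of each valley acts as a switch, and the drift along its floor records how long the switch has been on. Throughout this section $1<p\le\infty$ and $p\ne2$.

\subsection{Valleys as Switches}

Let $\sigma(s)=|s|^{1/(p-1)}\sgn s$, with $\sigma=\sgn$ for $p=\infty$, and apply $\sigma$ entrywise. If $g$ has no zero entry, then $J(g)$ is a positive multiple of $\sigma(g)$. When this holds for every $g_C$, a bi-Lipschitz change of time turns any attack path into a solution of
\begin{equation}\label{eq:sep}
\dot\xi\in\conv\{\sigma(g_C):\ \xi\in\overline C\}.
\end{equation}
Histories and energies are unaffected. Below, uniqueness of a path means uniqueness up to parametrization.

Apply Lemma~\ref{lem:drift} to $\ell_p^3$. Its conclusions survive small perturbations, since $J$ is single-valued and continuous near each $g_j$. We may thus assume that $g_0,y,b$ are rational and that no $g_j$ has a zero entry. Redefine $v_j=\sigma(g_j)$, and redefine $w_1,w_2$ accordingly. This multiplies each vector by a positive number, so $w_1,w_2$ are independent and $g_0(w_j)>0$. Choose a rational covector $z$ with $z(w_2-w_1)>0$. Multiplying $\sigma$ by a constant, which only rescales time, we arrange that $z(w_2-w_1)=1$.

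A \emph{switch system} consists of ReLU functions $P_1,\dots,P_k$ on $\R^D$ and vectors $c_1,\dots,c_k\in\R^D$ with sum zero. For $n\ge3k$ write $x=(x_1,\dots,x_k,x')\in(\R^3)^k\times\R^{n-3k}$, and define
\begin{gather*}
\zeta(x)=\sum_jz(x_j)\,c_j,\qquad \ell(x)=\sum_jg_0(x_j)+\sum_ix'_i,\\
f_0(x)=-\ell(x)+\sum_j\max\bigl\{0,\ b\,y(x_j),\ y(x_j)-\eta\,P_j(\zeta(x))_-\bigr\}.
\end{gather*}
The \emph{floor} is the subspace on which every $y(x_j)$ vanishes. There $f_0=-\ell$. Let $\bar w$ have $w_1$ in each block and $\sigma(1)$ in each remaining coordinate. Let $e_j$ have $w_2-w_1$ in block $j$ and zero elsewhere. Then $\bar w,e_1,\dots,e_k$ are independent, and
\begin{equation}\label{eq:basis}
\zeta(\bar w)=0,\qquad\zeta(e_j)=c_j,\qquad \ell\Bigl(\bar w+\sum_j\theta_je_j\Bigr)\ge\min\{g_0(w_1),g_0(w_2)\}>0
\end{equation}
for all $\theta\in[0,1]^k$.

\begin{lemma}[Switch law]\label{lem:switch}
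For small $\eta$, every solution of \eqref{eq:sep} for $f_0$ that starts on the floor stays there. At almost every time,
\[
\dot\xi=\bar w+\sum_j\theta_je_j+\varepsilon,\qquad|\varepsilon|\le o(1)\sum_{j:\,P_j=0}\theta_j .
\]
Here $P_j$ is evaluated at $\zeta(\xi)$, and $\theta_j\in[0,1]$ equals $1$ if $P_j>0$ and $0$ if $P_j<0$. The factor $o(1)$ tends to zero with $\eta$, uniformly over paths and times.
\end{lemma}

\begin{proof}
In an $n$-dimensional cell of a fine enough structure, give block $j$ the type $0$, $1$ or $2$ according to whether the first, second or third term attains its maximum. A block of type $i$ has negative gradient $g_i+O(\eta)$, and hence velocity $v_i+o(1)$. The type is $0$ where $y(x_j)<0$, and it is $1$ or $2$ where $y(x_j)>0$. By Lemma~\ref{lem:drift}(ii), $|y(x_j)|$ cannot increase, so the floor is invariant.

Consider the cells adjacent to a point of the floor. If $P_j<0$ at that point, block $j$ does not have type $2$. If $P_j>0$, it does not have type $1$, and $(P_j)_-$ vanishes nearby. Thus the $O(\eta)$ terms are absent from all blocks unless some block with $P_j=0$ has type $2$.

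Write $\dot\xi$ as a convex combination of cell velocities, and let $\lambda_j^i$ be the total weight of the cells in which block $j$ has type $i$. The velocity of block $j$ is $\sum_i\lambda_j^iv_i+O(\epsilon)$, where $\epsilon=o(1)\sum_{P_j=0}\lambda_j^2$. For $i=1,2$ write $v_i=\beta_iw_i-(\beta_i-1)v_0$, with $\beta_i>1$. Then
\[
\sum_i\lambda_j^iv_i=\beta_1\lambda_j^1\,w_1+\beta_2\lambda_j^2\,w_2+(1-\beta_1\lambda_j^1-\beta_2\lambda_j^2)\,v_0 .
\]
Tangency to the floor forces the last coefficient to be $O(\epsilon)$. Put $\theta_j=1$ if $P_j>0$, and $\theta_j=\min\{1,\beta_2\lambda_j^2\}$ otherwise. The block velocity is then $w_1+\theta_j(w_2-w_1)+O(\epsilon)$. Since $\lambda_j^2\le\theta_j$, the claim follows.
\end{proof}

The error vanishes whenever the switches at their thresholds carry no weight. The next construction forces this, and so it computes exactly.

\subsection{Iteration within a Bounded Budget}

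Let $G:\R^d\to\R^d$ be a ReLU map sending $[1,2]^d$ into itself, and let $H_0,H_1$ be ReLU functions, called tests. For $q\in[1,2]^d$ write $q^i=G^i(q)$. The orbit has \emph{verdict} $e\in\{0,1\}$ at time $I\ge1$ if both tests are negative at $q^1,\dots,q^{I-1}$ and $H_e(q^I)>0>H_{1-e}(q^I)$. It is \emph{silent} if both tests are negative at $q^i$ for every $i\ge1$.

\begin{proposition}[Iteration law]\label{prop:iterate}
Let $n\ge6d+24$. There are $s_0>1$, an injective rational affine map $(s,q)\mapsto x(s,q)\in\R^n$, a vector $A\ne0$ and an affine map $B$ with the following property. For all $G,H_0,H_1$ there is a ReLU score $f$ such that, for $s\ge s_0$, $q\in[1,2]^d$ and $x=x(s,q)$, one has $f(x)=s$, $\phi(x)=O(s)$, and:
\begin{enumerate}
\item[(i)] If the verdict is $1$ at time $I$, the attack path from $x$ reaches $f=-1$ in time $O(s)$. Until then it is unique and is a finite polygon. Moreover,
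\[
\att(x)=\|sA+B(q)\|+O(81^{-I}).
\]
\item[(ii)] If the verdict is $0$, the attack path is unique and is a finite polygon that descends to $f=1$ and stops. Hence $\att(x)=\infty$.
\item[(iii)] If the orbit is silent, the attack path is unique during infinitely many rounds, one for each $q^i$. They take finite total time, and $f>1$ throughout.
\end{enumerate}
The objects $s_0,x(\cdot),A,B$ and the implied constants depend only on $p,n,d$. The architecture of $f$ depends only on those of $G,H_0,H_1$, and $f$ is rational if they are.
\end{proposition}

\begin{proof}
\emph{The switches.} Multiplying every bias of a network for $G$ by a new input gives a ReLU map $\hat G$ on $\R^{1+d}$ with $\hat G(\varrho,\varrho q)=\varrho\,G(q)$ for $\varrho>0$. Define $\hat H_0,\hat H_1$ in the same way. The state $\zeta=(a,u,u',\omega)$ consists of a clock $a\in\R^2$, two register banks $u,u'\in\R^{1+d}$ indexed by $l=0,\dots,d$, and a scalar $\omega$. Put $T(u')=\frac1{81}(u'_0,\hat G(u'))$, and use these switches:
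\[
\begin{array}{l|l}
P_j&\text{nonzero entries of }c_j\\ \hline
1&(3,-1)\text{ in }a\\
a_1&(-2,4)\text{ in }a\\
a_2&(-4,-2)\text{ in }a\\
\min\{u_l-T_l(u'),\ a_1,\ a_2\}&-20\text{ in }u_l\\
\min\{u'_l-u_l,\ -a_1,\ a_2\}&-20\text{ in }u'_l\\
\min\{\hat H_1(u),\ -a_1,\ a_2\}&3\text{ in }a_2\\
\min\{\hat H_0(u),\ -a_1,\ a_2\}&3\text{ in }a_2,\text{ and }1\text{ in }\omega
\end{array}
\]
Add one switch with $P_j=-1$ whose vector makes $\sum_jc_j=0$. There are $k=2d+8$ switches, and their vectors span the state space. By \eqref{eq:basis}, the rational linear map $(\zeta,\ell)$ is surjective on the floor. Using a rational right inverse, choose $x(s,q)$ on the floor with
\[
f_0=s,\qquad a=(1,0),\qquad u=u'=(1,q),\qquad\omega=0.
\]

\emph{The ideal motion.} Consider the equation
\begin{equation}\label{eq:ideal}
\dot\xi=\bar w+\sum_j\mathbf 1_{\{P_j>0\}}\,e_j\quad\text{a.e.},\qquad\text{which gives}\qquad\dot\zeta=\sum_j\mathbf 1_{\{P_j>0\}}\,c_j .
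\end{equation}
While the test switches are off, the clock has velocities $(-3,1)$, $(-1,-3)$, $(3,-1)$ and $(1,3)$ in the four quadrants. From $(\varrho,0)$ it crosses them in times $\varrho/3$, $\varrho/9$, $\varrho/27$ and $\varrho/81$, and arrives at $(\varrho/81,0)$. Call this a round. All rounds together take time $1/2$.

Suppose round $i\ge0$ starts with $\varrho=81^{-i}$ and $u=u'=\varrho\,(1,q^i)$. In the first quadrant $u'$ is fixed, and each $u_l$ falls to $T_l(u')$ and stops. This gives $u=\frac\varrho{81}(1,q^{i+1})$. In the second quadrant $u$ is fixed, and $u'$ falls to $u$. Each fall covers a distance at most $2\varrho$, so it takes time at most $\varrho/10$ and ends within its quadrant.

If both tests are negative at $q^{i+1}$, round $i+1$ starts in the same form. If there is a verdict at $q^{i+1}$, the clock has velocity $(-1,0)$ in the second quadrant and stays there forever. From then on $\dot\omega=1$ for verdict $0$, while $\omega$ remains zero for verdict $1$.

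\emph{Every attack path is ideal.} Work near a point of the motion just described, and apply Lemma~\ref{lem:switch}. Where $a_1=0$,
\[
\dot a_1=3-2\theta_2-4\cdot\mathbf 1_{\{a_2>0\}}+o(1)\ne0 .
\]
Where $a_2=0$, both test switches have $P_j<0$, and
\[
\dot a_2=-1+4\cdot\mathbf 1_{\{a_1>0\}}-2\theta_3+o(1)\ne0 .
\]
By (F1), the clock is on the axes only for a null set of times.

Off the axes, a switch can have $P_j=0$ only if it belongs to the bank that is active in the current quadrant. Take the first quadrant; the second is the same with the banks exchanged. All switches of $u'$ are off, so $\dot u'=O(|\varepsilon|)$. Since $T$ is Lipschitz, (F1) shows that almost everywhere on $\{u_l=T_l(u')\}$ the weight $\theta_j$ of the corresponding switch satisfies
\[
0=\tfrac d{dt}\bigl(u_l-T_l(u')\bigr)=-20\,\theta_j+O(|\varepsilon|).
\]
Summing gives $\sum_{P_j=0}\theta_j\le o(1)\sum_{P_j=0}\theta_j$. For one small rational $\eta$, independent of the round and of $q$, these weights therefore vanish, and so does $\varepsilon$.

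Thus \eqref{eq:ideal} holds. Its solution is locally unique forward in time. Indeed, the clock crosses each axis transversally, and within a quadrant each register is either constant or falls at speed $20$ until it meets a fixed level. No attack path can therefore leave the ideal motion during its rounds or after a verdict.

\emph{The score.} Define
\[
f=\max\bigl\{f_0,\ \min\{1,\omega-1\}\bigr\},
\]
where $\omega$ is the last coordinate of $\zeta(x)$. Then $f=f_0$ near every point with $f_0>1$, and near every point with $\omega=0$ and $f_0>-1$. By \eqref{eq:basis}, $f_0$ decreases along the ideal motion at a rate between two positive constants. Choose $s_0$ so that $f_0>1$ up to time $3$. This proves (iii). Moving from $x$ along $\bar w$ keeps $\omega=0$ and lowers $f_0$ at a fixed rate, so $\phi(x)=O(s)$.

With verdict $0$, the path reaches $f_0=1$ with $\omega>2$, and nearby $f=\max\{f_0,1\}$. Every velocity for $f$ there is a multiple, by a factor in $[0,1]$, of a velocity for $f_0$. Any further motion would thus follow the ideal path into $\{f_0<1\}$. The only velocity in that open set is zero, so the path stops. This proves (ii).

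With verdict $1$, the path is ideal until $f=-1$. Consider the time for which each switch has been on up to time $1/2$. Up to $O(81^{-I})$, it is a constant for a clock switch, one twentieth of the initial value for a register switch, and zero for a test switch. Hence $\xi(1/2)-x=B_0(q)+O(81^{-I})$ for a fixed affine map $B_0$. After time $1/2$ the velocity is a fixed vector $w_*$ with $\ell(w_*)>0$. Put $A=w_*/\ell(w_*)$ and $B=B_0-\ell(B_0)A$. Since $f=-\ell$ along the path, the displacement at the boundary is $sA+B(q)+O(81^{-I})$. This proves (i).
\end{proof}

\subsection{Failure of the Finite Descriptions}

Three choices of $G$ show that decidability, finite branching and the finite growth catalog all fail.

\begin{theorem}[Nonclosure law]\label{thm:universal}
Let $1<p\le\infty$, $p\ne2$ and $n\ge42$, and use the gauge $\ell_p^n$.
\begin{enumerate}
\item[(i)] \textnormal{Undecidable success.} There are one rational ReLU score, a rational $\delta$, and a computable sequence of rational inputs $x_m$ with $\phi(x_m)\le\delta$, such that $\{m:\att(x_m)\le\delta\}$ is undecidable.
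\item[(ii)] \textnormal{Branch collapse.} There are a rational ReLU score and a line segment of inputs such that attack paths from distinct points of the segment have distinct histories before reaching $\{f=0\}$. For uniform data on the segment, every branch has mass zero.
\item[(iii)] \textnormal{Arbitrary growth orders.} There are a uniform measure $\mu$ on a parallelogram, a budget $\delta$ and one architecture such that, for every real $\gamma\ge2$, some choice of weights gives $\mu\{\delta<\att\le\delta+t\}\asymp t^\gamma$ as $t\downarrow0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take the machine of (F6), and label its states by distinct rationals in $[1,2]$. Encode state $\iota$ with counters $m_1,m_2$ as $(\iota,1+2^{-m_1},1+2^{-m_2})$. One machine step is a rational affine map on each of the disjoint compact boxes $\{\iota\}\times I_1\times I_2$, where $I_1,I_2\in\{[1,\frac32],\{2\}\}$. Interpolation on a rational triangulation extends it to a rational ReLU map $G$ preserving $[1,2]^3$. Let $H_e$ depend only on the first coordinate, be positive at halting state $e$, and be negative at every other state.

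Apply Proposition~\ref{prop:iterate} with $d=3$ and a fixed rational $s\ge s_0$, and let $x_m$ encode the $m$th input. For large $\delta$, all $x_m$ satisfy $\phi(x_m)\le\delta$. Inputs halting in state $1$ have $\att(x_m)\le\delta$, and inputs halting in state $0$ have $\att(x_m)=\infty$. Now use (F6).

(ii) Take $d=2$, $G(q_1,q_2)=(2-|2q_1-3|,\,q_2)$ and $H_0=H_1=-1$. Fix $s$ and $q_2=239/160$, and let $q_1$ range over $[1,2]$. In the second quadrant of round $i$, the registers $u'_1$ and $u'_2$ fall by
\[
81^{-i}\bigl(q^i_1-\tfrac1{81}q^{i+1}_1\bigr)\qquad\text{and}\qquad81^{-i}\cdot\tfrac{239}{162}.
\]
The first quantity is strictly increasing in $q_1^i$ and equals the second at $q^i_1=\frac32$. The order in which the two registers stop therefore gives the sign of $q_1^i-\frac32$. Different sets of active switches give different directions in \eqref{eq:ideal}, so the sequence of directions determines all these signs. The signs determine $q_1$, because $G$ doubles distances on either side of $\frac32$.

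It remains to see that the history determines the directions. If $F$ contains a nonzero tangent vector on a visited cell, moving along that vector is an attack path. By uniqueness, the path has this direction in that cell. If there is no such vector, the path does not move within the cell, by (F1).

(iii) Put $\Lambda=2^{\gamma-1}\ge2$ and write $q=(1+\alpha,1+\beta)$. Let $G$ act by
\[
(\alpha,\beta)\mapsto(\min\{2\alpha,1\},\ \min\{\Lambda\beta,1\}),
\]
and let $H_0=\beta-\frac12$ and $H_1=\min\{\alpha-\frac12,\frac12-\beta\}$. For almost every $(\alpha,\beta)\in(0,\frac12)^2$, there is $I\geq1$ with $\frac12<2^I\alpha<1$. The verdict is $1$ at time $I$ if $\beta<\frac12\Lambda^{-I}$, and otherwise it is almost surely $0$. In the first case $\beta<\alpha$ and $81^{-I}\le2\alpha$.

The function $s\mapsto\|sA+B(1,1)\|$ is convex and tends to infinity. Choose $s_1\ge s_0$ at which its right derivative is positive, and let $\delta$ be its value there. Let $\mu$ be the law of $x(s_1+M\alpha,q)$ for uniform $(\alpha,\beta)\in[0,\frac12]^2$. For a large $M$ independent of $\Lambda$, Proposition~\ref{prop:iterate}(i) gives $\att-\delta\asymp\alpha$ on the set of verdict $1$. Almost everywhere else $\att=\infty$. Since $\Lambda^{-I}\asymp\alpha^{\gamma-1}$,
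\[
\mu\{\delta<\att\le\delta+t\}\asymp\int_0^t\alpha^{\gamma-1}\,d\alpha\asymp t^\gamma .\qedhere
\]
\end{proof}

For rational $p$ or $p=\infty$, Theorem~\ref{thm:catalog} applies to the measure in (iii). The same networks then have finitely many exact growth exponents and a continuum of realized ones.

\section{Learning-Theoretic Consequences}\label{sec:consequences}

\subsection{Convergence of Attack-Based Evaluation}

Evaluation guidelines ask that an iterative attack be run until its result has converged \cite{carlini}. For the sign attack, the resolution needed cannot be computed in advance, even on inputs where the result does converge.

\begin{corollary}[No computable step size]\label{cor:step}
Take $p=\infty$ and the network and inputs of Theorem~\ref{thm:universal}(i). At kinks and ties, choose a rational direction by any computable rule. There is an integer budget $R$ with the following property. For every halting input $m$, the success or failure of the sign attack from $x_m$, with $M$ steps of size $R/M$, is the same for all large $M$. No total computable function $M(m)$ produces this eventual outcome for all halting $m$.
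\end{corollary}

\begin{proof}
Take $R$ larger than the time in Proposition~\ref{prop:iterate}(i). Subsequential limits of the iterates are attack paths. For large $M$, some iterate therefore has $f<0$ if the verdict is $1$, and all iterates have $f>0$ if the verdict is $0$. Each run is a finite rational computation. A computable $M(m)$ would thus separate the two halting sets, contrary to (F6).
\end{proof}

These iterates never leave the $\ell_\infty$ ball of radius $R$ about $x_m$, so the corollary also holds for the attack projected onto that ball. By comparison, the existence of an $\ell_\infty$ adversarial example is an NP problem \cite{katz}. Predicting the limiting outcome of the attack is therefore strictly harder than the verification problem it is used to approximate.

These results do not contradict Huang's laws, which are conditional. One of their hypotheses is that paths spend no time on cell interfaces. Small-step attacks slide along every attracting valley they meet, and all our counterexamples come from that sliding.

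\subsection{Relation to Earlier Work}

\emph{Piecewise affine descent.}
Finiteness of Euclidean steepest descent is classical for convex piecewise affine functions \cite{hul}. For planar subdivisions, the number of segments has been studied for descent paths on terrains \cite{deberg} and for weighted shortest paths \cite{mp}. The shortcut argument in Proposition~\ref{prop:euclid} is of the kind used for shortest paths. The main content of Theorem~\ref{thm:rigid} is the converse.

\emph{Non-Euclidean descent.}
Karimireddy et al.\ \cite{karimireddy} show that sign descent can fail to minimize a convex piecewise affine function. Leplat et al.\ \cite{leplat} study steepest-descent inclusions and their sliding modes for $C^1$ objectives and general norms. They point out that the Filippov formulation does not by itself exclude infinitely many switches. Zaika and Shumaylov \cite{zaika} characterize Euclidean norms by a different property, the sharpness of a step-size threshold on quadratics. We know of no earlier characterization by finiteness of descent paths, and no earlier undecidability result for gradient attacks.

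\emph{Computation by dynamical systems.}
Iterated piecewise affine maps simulate Turing machines \cite{kcg}, as do iterated ReLU networks of width four \cite{bcw} and flows with piecewise constant velocity \cite{amp}. Section~\ref{sec:universal} borrows three devices from this literature: the geometric compression of time \cite{am}, the two alternating register banks \cite{branicky}, and a classical spiral that converges in finite time \cite{filippov}. In those works the map or vector field is chosen freely. Here it must be the steepest-descent field of one continuous score, a restriction that makes the Euclidean case decidable. Lemmas~\ref{lem:drift} and~\ref{lem:switch} are what overcome it.

\emph{Tame volume asymptotics.}
For a single network, a power-logarithmic increment law follows directly from \cite{clr}. Decomposition into cells of bounded complexity is a standard tool in combinatorial geometry \cite{basu}. Theorem~\ref{thm:catalog} combines the two to remove the dependence on the size of the network.

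\section{Concluding Remarks}\label{sec:conclusion}

For small-step attacks on ReLU networks in dimension at least three, finiteness of histories is equivalent to the gauge being Euclidean. For $\ell_p$ gauges with $1<p\le\infty$ in dimension at least $42$, so is decidability of success. We have not proved undecidability for $\ell_1$ or for general non-Euclidean gauges, where only Theorem~\ref{thm:rigid} applies. The inputs in Theorem~\ref{thm:universal} lie on a subspace of kinks, and the dimension $42$ has not been optimized. Whether trained networks show wall-dependent drift strongly enough to affect robustness measurements remains open.

\end{document}
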